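# Optimal Iteration Bounds for General Decomposition Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor and for all small $\varepsilon$, how many iterations a decomposition algorithm needs to solve Convex Quadratic Optimization within $\varepsilon$. For $m$ variables in a unit box and $k$ equality constraints, List and Simon proved the bound $O(km^2L/\varepsilon+m\ln(\Delta_0/\varepsilon))$. Here $L$ bounds the curvature on working sets and $\Delta_0$ is the initial error. Tseng and Yun removed the factor $k$.

We strengthen these results in three ways. First, working sets of any size $q>k$ give the leading term $O(m\operatorname{tr}(Q)/((q-k)\varepsilon))$, where $Q$ is the Hessian. Second, the $\lfloor (q-k)/2\rfloor$ largest eigenvalues may be omitted from the trace. Third, the dependence on $\Delta_0$ can be removed at the price of $O(mk\log k)$ iterations. For fixed $q$, a working set is still selected in linear time. A lower bound valid for every selection rule shows that the leading term is optimal.

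**Keywords:** Convex Quadratic Optimization, Decomposition Algorithms, Working Set Selection, Lower Bounds, Support Vector Machines

## 1. Introduction

Training a support vector machine (SVM) amounts to minimizing a convex quadratic function subject to box-constraints and a few linear equations. We study the general form of this problem, called Convex Quadratic Optimization (CQO).

The Hessian $Q$ is usually dense and too large to store. The decomposition method (Osuna et al., 1997; Joachims, 1998; Platt, 1998) therefore improves a feasible solution in small steps. Each step picks a working set of at most $q$ of the $m$ variables and optimizes exactly over them. We ask how many steps the best rule for picking working sets needs, and whether a cheap rule can achieve this number.

**The results and their relation to earlier work:** Assume for this discussion that the box has side length one. Hush and Scovel (2003) obtained $O(m^4/\varepsilon)$ iterations for SVMs. List and Simon (2007) handled $k$ arbitrary equations with $q=k+1$ and needed $O(km^2L/\varepsilon+m\ln(\Delta_0/\varepsilon))$ iterations. The best general bound that we know of is due to Tseng and Yun (2009). Its leading term is $O(m^2L/\varepsilon)$ in the worst case, with $L$ a Lipschitz constant of the gradient.

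Necoara and Patrascu (2014) and Beck et al. (2018) give further $O(1/\varepsilon)$ analyses. Ramesh et al. (2023) analyze steepest descent in the 1-norm for a single summation constraint. With box-constraints, their steps may exceed the prescribed working set size. Without any constraints, Rodomanov and Kropotov (2020) showed that volume sampling gives rates governed by tail sums of the eigenvalues.

For arbitrary instances of CQO we obtain
$$O\left(\frac{m\,\tau}{(q-k)\,\varepsilon}+\frac{m}{q-k}\ln\frac{\Delta_0}{\varepsilon}\right)$$
iterations, where $\tau\le mL$ is the sum of all but the $\lfloor (q-k)/2\rfloor$ largest eigenvalues of $Q$. The main obstacle is that $t$ elementary steps may touch about $tk$ variables. We show that half of their joint gain can be realized on $k+O(t)$ variables.

We then remove $\Delta_0$, so that the bound no longer depends on the linear part of the cost, the coefficients of the equations, or the starting point. This part adapts the technique of Natura (2026) for circuit diameters.

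Finally, we prove a lower bound of the same form for every selection rule and every prescribed spectrum with at least $k+1$ zeros. The lower bounds for exact block minimization that we know of concern restricted rules, such as the cyclic one (Sun and Hong, 2015).

Two other lines of work have a better dependence on $\varepsilon$, and neither conflicts with our lower bound. Linear rates derived from error bounds (Tseng and Yun, 2009; Wang and Lin, 2014) involve instance constants that can be arbitrarily large. Accelerated coordinate methods (Fercoq and Richtárik, 2015) use extrapolation and are not decomposition algorithms.

## 2. Preliminaries

Section 2.1 fixes the notation. Section 2.2 recalls the theorem of List and Simon and one of their tools.

### 2.1 Notations and Basic Facts

**Definition 1 (CQO)** *An instance of CQO asks to minimize*
$$f(x)=\tfrac12x^\top Qx+w^\top x\quad\text{subject to}\quad Ax=b,\quad l\le x\le r ,$$
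*where $Q\in\mathbb R^{m\times m}$ is symmetric positive semi-definite, $A\in\mathbb R^{k\times m}$, and $l,r\in\mathbb R^m$.*

A *decomposition algorithm* starts from a given feasible point $x^0$. At $x^n$ it chooses a working set $I$ with $|I|\le q$. The next point $x^{n+1}$ is any minimizer of $f$ among the feasible points that agree with $x^n$ outside $I$.

**Notational Conventions:**

- We assume $m\ge2$ and $0\le k<q\le m$.
- $x^*$ is an optimal solution, $\Delta(x)=f(x)-f(x^*)$, and $\Delta_n=\Delta(x^n)$.
- $S_{max}=\max_i(r_i-l_i)$, and $L_{max}$ is the largest eigenvalue of any principal $(q\times q)$-sub-matrix of $Q$.
- $\lambda_1\ge\dots\ge\lambda_m$ are the eigenvalues of $Q$, and $\tau_p=\sum_{j>p}\lambda_j$.
- $|v|_2$ is the Euclidean norm, $e_i$ is the $i$-th unit vector, $a^\pm=\max\{0,\pm a\}$, and $\ln^+a=(\ln a)^+$.
- A vector $d$ *conforms* to $v$ if each $d_i$ is a non-negative multiple of $v_i$.

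Linear and convex quadratic programs can be solved in polynomial time (Kozlov et al., 1979), and in linear time if the number of variables is fixed (Megiddo, 1984). By duality, the latter covers linear programs in standard form with a fixed number of equations. We count arithmetic operations and calls to such solvers, and we do not track the bit lengths of iterates. The current gradient is maintained throughout.

### 2.2 The Bound of List and Simon

**Theorem 2 (List and Simon, 2007)** *For $q=k+1$, some decomposition algorithm reaches $\Delta_n\le\varepsilon$ within*
$$\left\lceil\frac{2(k+1)m^2L_{max}S_{max}^2}{\varepsilon}\right\rceil+\left\lceil2m\ln^+\frac{\Delta_0}{\varepsilon}\right\rceil$$
*iterations. It selects each working set by solving one linear program.*

Their linear program merges all box-constraints into a single inequality. We call its left-hand side the *load* of a direction $d$ at $x$:
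$$\nu_x(d)=\sum_{i=1}^m\left(\frac{d_i^+}{r_i-x_i}+\frac{d_i^-}{x_i-l_i}\right).$$
Here $0/0=0$, and $a/0=\infty$ for $a>0$.

**Lemma 3** *Let $x,y,z$ lie in the box. If $\nu_x(d)\le1$, then $x+d$ lies in the box. Moreover,*
$$\nu_x(y-x)\le m\qquad\text{and}\qquad\nu_x(z-x)\le\nu_x(y-x)+\nu_y(z-y).$$

**Proof** Only the last claim needs an argument. It suffices to treat one coordinate, and by symmetry we may assume $x<z$. If $y\ge z$, the first term on the right is already at least $(z-x)/(r-x)$. If $y\le x$, the second term is. If $x<y<z$, write $z-x=(y-x)+(z-y)$ and use $r-x\ge r-y$. ■

## 3. Gain Certifying Sets and the Main Theorem

Section 3.1 states the main theorem, and Sections 3.2 to 3.4 prove it. Section 3.5 shows that the saving in iterations is also a saving in accesses to $Q$.

### 3.1 Gain Certifying Sets

A *splitting of rank $p$* is a representation
$$Q=GG^\top+H,\qquad G\in\mathbb R^{m\times p},\quad H\text{ positive semi-definite}.$$
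It is computed once, in advance. With a splitting we associate
$$\rho_i=\sqrt{H_{ii}},\qquad\|d\|=\sum_i\rho_i|d_i|,\qquad\Lambda=\|r-l\| .$$
Since $|H_{ij}|\le\rho_i\rho_j$, we have
$$|d^\top Hd'|\le\|d\|\,\|d'\| .\tag{1}$$
Any two points of the box satisfy $\|x-y\|\le\Lambda$, and Cauchy–Schwarz gives $\Lambda^2\le mS_{max}^2\operatorname{tr}H$.

For the *trivial splitting*, $p=0$ and $H=Q$, we write $\Lambda_Q$ instead of $\Lambda$. Thus
$$\Lambda_Q^2\le mS_{max}^2\operatorname{tr}Q\le m^2L_{max}S_{max}^2 .$$
Splitting off the top $p$ eigenvectors gives $\Lambda^2\le mS_{max}^2\tau_p$.

Let
$$\phi(u)=\frac{u^2}{mu+2\Lambda^2},\qquad\phi(0)=0 .$$
This function is convex on $[0,\infty)$, with slope between $0$ and $1/m$. We call $I$ a *$\kappa$-gain certifying $q$-set* for $x$ if $|I|\le q$ and some feasible $x'$ that agrees with $x$ outside $I$ satisfies
$$f(x)-f(x')\ge\kappa\,\phi(\Delta(x)).$$

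**Theorem 4**

1. *Fix a splitting of rank $p<q-k$, and let $s=q-k-p$ and $\kappa=\max\{1/2,\,s/14\}$. A $\kappa$-gain certifying $q$-set can be found deterministically with $O(s)$ linear or convex quadratic programs and $m\cdot\mathrm{poly}(q)$ further operations. For fixed $q$ this takes time $O(m)$. The resulting decomposition algorithm reaches $\Delta_n\le\varepsilon$ within*
$$\left\lceil\frac1\kappa\left(\frac{2\Lambda^2}{\varepsilon}+m\ln^+\frac{\Delta_0}{\varepsilon}\right)\right\rceil\tag{2}$$
*iterations.*

2. *Let $N=k+2$. From any starting point, a decomposition algorithm with working sets of size at most $k+1$ reaches $\Delta_n\le(mN+1)\Lambda_Q^2$ within $16\,mN\ln N$ iterations. After one initial linear program, each working set is obtained from a linear program in standard form with $k+1$ equations.*

3. *Running the second algorithm and then the first reaches $\Delta_n\le\varepsilon$ within*
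$$O\left(\frac{\Lambda_Q^2}{(q-k)\,\varepsilon}+\frac{m\ln m}{q-k}+mN\ln N\right)$$
*iterations, whatever $w$, $A$, $b$ and $x^0$ are.*

4. *Let $\varepsilon>0$, and let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be given with $\lambda_{m-k}=0$. There are an instance with these eigenvalues, $k$ equations and box $[0,1]^m$, and a starting point with $\Delta_0=2\varepsilon$, such that every sequence of working sets of size at most $q$ needs at least*
$$\frac{m-k}{2(q-k)}\,\max\left\{1,\ \frac{\tau_{2(q-k)-1}}{8\varepsilon}\right\}$$
*iterations to reach $\Delta_n\le\varepsilon$.*

The third statement follows from the first two with the trivial splitting, because
$$m\ln^+\frac{(mN+1)\Lambda_Q^2}{\varepsilon}\le m\ln\big(m(mN+1)\big)+\frac{\Lambda_Q^2}{\varepsilon}.$$
We make three comments before turning to the other proofs.

*Comparison.* For $q=k+1$, bound (2) equals $\lceil4\Lambda_Q^2/\varepsilon+2m\ln^+(\Delta_0/\varepsilon)\rceil$, which never exceeds the bound of Theorem 2 when $k\ge1$. If $Q$ has unit diagonal and $q=2k+1$, our leading term is $O(m^2S_{max}^2/(k\varepsilon))$. This improves on Theorem 2 by a factor of order $k^2L_{max}$, which lies between $k^2$ and $k^3$. It improves on the worst-case bound of Tseng and Yun by a factor of order $kL$.

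*Optimality.* Let $q-k\le(m-k)/4$, and consider all instances with $\Lambda_Q\le C$. Taking $\lambda_j=C^2/(m-k)^2$ for $j<m-k$ in the fourth statement gives such an instance that needs $C^2/(32(q-k)\varepsilon)$ iterations. By the third statement, the optimal worst-case number of iterations is therefore
$$\Theta\left(\frac{C^2}{(q-k)\,\varepsilon}\right)\qquad\text{whenever}\qquad\varepsilon\le\frac{C^2}{(k+1)\,qm\ln m},$$
with absolute constants. For a prescribed spectrum, take $p=\lfloor(q-k)/2\rfloor$ in (2). If $k\le m/2$, the leading terms of the upper and lower bounds then agree up to a constant factor and a constant rescaling of $q-k$.

*Small tails.* If $q>k+\operatorname{rank}Q$, we may take $H=0$, and (2) is logarithmic in $1/\varepsilon$ with no condition number. Something similar holds for SVMs with the kernel $\exp(-|a-a'|_2^2/2)$ on data of fixed dimension $D$ and fixed radius $R$. Truncate the Taylor series of $\exp(a^\top a')$ before degree $n$. This gives a splitting with $p\le n^D$ and $H_{ii}\le R^{2n}/n!$. Hence $\Lambda^2\le m\varepsilon$ for some $n=O(\ln(2+mS_{max}^2/\varepsilon))$. Working sets of the polylogarithmic size $q=2p+2\le m$ then need only $O((m/q)(1+\ln^+(\Delta_0/\varepsilon)))$ iterations.

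### 3.2 Proof of the 1st Statement in Theorem 4

We first check that gain certifying sets yield (2). They guarantee
$$\Delta_{n+1}\le\Delta_n-\kappa\,\phi(\Delta_n).\tag{3}$$
The function $\Psi(u)=m\ln u-2\Lambda^2/u$ is increasing and concave, with derivative $1/\phi$. So (3) gives $\Psi(\Delta_{n+1})\le\Psi(\Delta_n)-\kappa$ as long as $\Delta_{n+1}>0$. If $\Delta_n>\varepsilon$, it follows that
$$\kappa n<\Psi(\Delta_0)-\Psi(\varepsilon)\le m\ln(\Delta_0/\varepsilon)+2\Lambda^2/\varepsilon ,$$
which proves (2).

It remains to construct the sets. We simulate several cheap steps, called probes, and then thin out their sum. Throughout, $K=k+p$.

**Probes.** For feasible $x$ let
$$\mathcal F_x=\{d: Ad=0,\ \nu_x(d)\le1\},\qquad\psi_x(d)=\nabla f(x)^\top d+\tfrac12|G^\top d|_2^2+\tfrac12\|d\|^2 ,$$
and let $\gamma(x)=-\min_{\mathcal F_x}\psi_x\ge0$. For $d\in\mathcal F_x$, the point $x+d$ is feasible, and (1) gives
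$$f(x+d)\le f(x)+\psi_x(d).\tag{4}$$
A *probe at $x$* is a minimizer of $\psi_x$ over $\mathcal F_x$ with at most $K+2$ non-zero components.

To compute a probe, write $d$ as a difference of two non-negative vectors. Delete the variables whose denominator in $\nu_x$ is zero, and collect the others in $z$. Cancelling a common part of the two vectors increases neither cost nor load. The problem is therefore equivalent to one of the form
$$\min\{c^\top z+\tfrac12|Uz|_2^2 : Ez=0,\ a^\top z\le1,\ z\ge0\},$$
where $U$ has $p+1$ rows and $E$ has $k$ rows. Its dual is
$$\min\{\tfrac12|u|_2^2+\eta : c+U^\top u+E^\top\pi+\eta a\ge0,\ \eta\ge0\},$$
a convex quadratic program in $K+2$ variables. The optimal $u$ equals $Uz$ for every optimal $z$. Adding the equations $Uz=u$ turns the primal into a linear program in standard form with $K+2$ equations. An optimal basic solution gives a probe. For fixed $K$, both programs are solved in time $O(m)$.

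**Lemma 5** *Let $d$ be a probe at a sub-optimal point $x$, and let $\Delta=\Delta(x)$.*

*(a) $\gamma(x)\ge\Delta^2/(m\Delta+2\|x^*-x\|^2)\ge\phi(\Delta)$.*

*(b) $\|d\|^2\le2\gamma(x)$.*

*(c) From $d$ one can compute $\tilde d\in\mathcal F_x$ with at most $K+1$ non-zero components and $\psi_x(\tilde d)\le-\gamma(x)/2$.*

**Proof** (a) Let $v=x^*-x$ and $0\le\theta\le1/m$. Then $\theta v\in\mathcal F_x$ by Lemma 3. Since $\theta^2|G^\top v|_2^2\le\theta\,v^\top Qv$, we get $\psi_x(\theta v)\le-\theta\Delta+\frac12\theta^2\|v\|^2$. Now apply, with $\delta=\|v\|$, the inequality
$$\theta\Delta-\tfrac12\theta^2\delta^2\ge\frac{\Delta^2}{m\Delta+2\delta^2}\qquad\text{for }\theta=\frac{\Delta}{m\Delta+\delta^2}.\tag{5}$$
It holds because $(m\Delta+\delta^2/2)(m\Delta+2\delta^2)\ge(m\Delta+\delta^2)^2$.

(b) On $[0,1]$, the function $\beta\mapsto\psi_x(\beta d)$ is minimal at $1$. Hence $\nabla f(x)^\top d+|G^\top d|_2^2+\|d\|^2\le0$, and so $\psi_x(d)\le-\frac12\|d\|^2$.

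(c) We may assume that $d$ has exactly $K+2$ non-zero components. On the cone of vectors conforming to $d$, both $\nu_x$ and $\|\cdot\|$ are linear. This cone has dimension $K+2$, so it meets some line through $d$ in an interval along which $A$, $G^\top$ and $\nu_x$ are constant. The interval is bounded because $\nu_x$ is constant on it. Its endpoints $d',d''$ have at most $K+1$ non-zero components each.

Write $d=\beta d'+(1-\beta)d''$. Both summands belong to $\mathcal F_x$. Since $\beta^2+(1-\beta)^2\le1$ and $\|\beta d'\|+\|(1-\beta)d''\|=\|d\|$, we have
$$\psi_x(\beta d')+\psi_x((1-\beta)d'')\le\psi_x(d).$$
Take the better summand. ■

**Thinning.** The next two lemmas combine elimination in the style of Carathéodory with an error estimate in the style of Maurey (Pisier, 1981). Moving in a subspace until a variable reaches a bound is the usual device of iterated rounding (Beck and Fiala, 1981; Bansal, 2019). We need an error that does not grow with $K$.

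**Lemma 6** *Let $W$ be a subspace of dimension $n\ge1$ whose vectors are supported on a set $F$. Let $a\in\mathbb R^m$ satisfy $a_i\ne0$ for all $i\in F$. Then one can compute $v\in W$ and $i\in F$ with $v_i=a_i$ and $v^\top Hv\le\|a\|^2/n^2$.*

**Proof** If $v^\top Hv=0$ for some non-zero $v\in W$, rescale this vector. Otherwise choose a matrix $V$ whose columns form a basis of $W$ with $V^\top HV=\mathrm{Id}_n$. Bessel's inequality for the form $H$ gives $|V^\top He_i|_2\le\rho_i$. With $\beta=\max_{i\in F}|V^\top e_i|_2/|a_i|$, we obtain
$$n=\operatorname{tr}(VV^\top H)=\sum_{i\in F}(V^\top e_i)^\top(V^\top He_i)\le\beta\,\|a\| .$$
For an index $i$ attaining the maximum, set $v=a_iVV^\top e_i/|V^\top e_i|_2^2$. Then $v_i=a_i$ and $v^\top Hv=1/\beta^2$. ■

**Lemma 7** *Let $x,y$ be feasible, and let $t\ge1$ be an integer with $\nu_x(y-x)\le t$. One can compute a feasible $x'$ that differs from $x$ in at most $K+3t+2$ coordinates and satisfies*
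$$f(x')\le f(y)+\frac{\|y-x\|^2}{4t}.$$
*Let $J$ be the support of $y-x$. Given $\nabla f(x)$, the computation takes $\mathrm{poly}(K,|J|)$ operations and reads only the principal sub-matrix of $Q$ on $J$.*

**Proof** Let $T_i$ be $[x_i,r_i]$, $[l_i,x_i]$ or $\{x_i\}$, according to whether $y_i>x_i$, $y_i<x_i$ or $y_i=x_i$. On $T=\prod_iT_i$, the functions $z\mapsto\nu_x(z-x)$ and $z\mapsto\|z-x\|$ are affine. We maintain a feasible point $z\in T$, initially $y$, and keep both functions constant.

Let $F$ be the set of indices with $z_i$ in the interior of $T_i$, and let $n=|F|-K-3$. Suppose that $n>2t$. Choose an $n$-dimensional space $W$ of vectors supported on $F$ that are annihilated by $A$, by $G^\top$, by $\nabla f(z)^\top$, and by the linear parts of the two affine functions. For $v\in W$ we then have $f(z+v)=f(z)+\frac12v^\top Hv$.

Take $v$ from Lemma 6 with $a=x-z$. Replace $z$ by $z+\beta v$, where $\beta\in[0,1]$ is maximal subject to staying in $T$. At least one index leaves $F$, none enters, and $f$ grows by at most $\|y-x\|^2/(2n^2)$.

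Repeat this until $n\le2t$. Since $n$ strictly decreases and $\sum_{n>2t}n^{-2}\le1/(2t)$, the total growth of $f$ is as claimed.

At the end, $|F|\le K+2t+3$. Each index outside $F$ with $z_i\ne x_i$ contributes $1$ to the load, and each index in $F$ contributes a positive amount. So there are at most $t$ indices of the first kind, and at most $t-1$ if $F\neq\emptyset$. Hence $x'=z$ has the required properties. ■

**The selection rule.** If $s\le7$, then $\kappa=1/2$, and we take the support of $\tilde d$ from Lemma 5(c). It is gain certifying by (4) and Lemma 5(a).

If $s\ge8$, let $t=\lfloor(s-2)/3\rfloor$, so that
$$s/5\le t\le m/3\qquad\text{and}\qquad K+3t+2\le q .$$
Set $y^0=x$ and $y^{j+1}=y^j+d^j$ for $j<t$, where $d^j$ is a probe at $y^j$. (Take $d^j=0$ if $y^j$ is optimal.) Lemma 3 gives $\nu_x(y^t-x)\le t$. Apply Lemma 7 to $y^t$, and let the working set be the support of $x'-x$.

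To bound the gain, put $\Delta=\Delta(x)$ and $\Gamma=f(x)-f(y^t)$. By (4), $\Gamma\ge\sum_{j<t}\gamma(y^j)$. Since $\Delta(y^j)\ge\Delta-\Gamma$ and $\phi$ has slope in $[0,1/m]$, Lemma 5(a) gives $\Gamma\ge t\phi(\Delta)-t\Gamma/m$. Therefore $\Gamma\ge\frac34t\phi(\Delta)$.

By Lemma 5(b),
$$\|y^t-x\|^2\le t\sum_{j<t}\|d^j\|^2\le2t\Gamma ,$$
so thinning costs at most $\Gamma/2$. Altogether,
$$f(x)-f(x')\ge\frac{\Gamma}{2}\ge\frac{3t}{8}\phi(\Delta)\ge\frac{s}{14}\phi(\Delta).$$
The rule uses $t$ probes, $t$ sparse gradient updates, and one thinning with $|J|\le t(K+2)\le q^2$. This proves the first statement.

### 3.3 Proof of the 2nd Statement in Theorem 4

We use the trivial splitting and write $\Lambda=\Lambda_Q$. While the error is far above $\Lambda^2$, the problem is nearly linear, so we head for an optimal vertex of a linearization. The difficulty is that exact minimization does not let us choose the step lengths.

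Natura (2026) overcame this difficulty for linear costs by means of trapped variables and an extrapolation step, and we borrow both ideas. We add the treatment of curvature, and a choice of directions that makes the length of a phase independent of $m$ despite the box-constraints.

**Setup.** Let $g=\nabla f(x^0)$, and let $y$ be a feasible vertex minimizing $g^\top y$. The set $B=\{i:l_i<y_i<r_i\}$ has at most $k$ elements. Linear Programming duality provides $c=g-A^\top\pi$ such that $c_i(z_i-y_i)\ge0$ for every $i$ and every $z$ in the box. In particular, $c_i=0$ for $i\in B$.

Call an index $j$ *heavy* at $x$ if $c_j(x_j-y_j)>N\Lambda^2$. If no index is heavy, then convexity and (1) give
$$\Delta(x)\le\nabla f(x)^\top(x-x^*)\le g^\top(x-y)+\Lambda^2\le(mN+1)\Lambda^2,$$
and we stop.

A *slack* is one of the $2m$ functions $\zeta(x)=x_i-l_i$ and $\zeta(x)=r_i-x_i$. It is *trapped* at $x$ if $\zeta(x)\le N\zeta(y)$. Since $N\ge2$, at least one slack of each coordinate is trapped from the start.

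**One iteration.** Let $j$ be heavy at $x$. Call $v$ *admissible* if:

- $Av=0$ and $\|v\|\le\Lambda$;
- for each $i\notin B$, $v_i$ is a non-negative multiple of $y_i-x_i$;
- for $i=j$, this multiple is at least $1$.

Given an admissible $v$, consider the linear program
$$\min\ \sum_{i\in B,\ v_i\ne0}\frac{d_i}{v_i}+\frac{\|d\|}{\Lambda}\qquad\text{s.t.}\quad Ad=0,\quad d_j=y_j-x_j,\quad d\text{ conforms to }v .$$
The last term of the objective is omitted if $\Lambda=0$. A multiple $\beta v$ with $0<\beta\le1$ is feasible and has value at most $k+1$. An optimal basic solution $d$ therefore satisfies
$$|d_i|\le N|v_i|\quad(i\in B),\qquad\Lambda\|d\|\le N\Lambda^2.\tag{6}$$

We take the support $I$ of $d$ as the working set. The columns indexed by $I$ are linearly independent in the system of $k+1$ equations. So $|I|\le k+1$, and the feasible set of the subproblem is a segment of the line $x+\mathbb Rd$. At every feasible point $z$,
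$$\nabla f(z)^\top d=c^\top d+(z-x^0)^\top Qd\le-c_j(x_j-y_j)+N\Lambda^2<0 .$$
The next iterate is thus $x+\alpha d$ with $\alpha$ as large as feasibility allows. Since $y_j$ is a bound, $\alpha\le1$. Some slack *blocks* the step, meaning that it strictly decreases along $d$ and vanishes at $x+\alpha d$. A blocking slack is trapped after the step.

Coordinates outside $B$ move monotonically towards their values in $y$, which are bounds. Consequently, their trapped slacks stay trapped and never block, and no index ever becomes heavy anew.

**Phases.** A phase begins at a point $\bar x$ with the choice of a heavy index $j$. It ends as soon as a new slack is trapped or $j$ ceases to be heavy. It consists of at most $T=\lceil N\ln(9N^3)\rceil$ iterations of type 1, followed if necessary by one iteration of type 2.

*Type 1* uses the admissible vector $v=y-x$. Let $\zeta$ be a trapped slack of a coordinate $i\in B$. If $\zeta(x)\ge\zeta(y)$, it does not increase. Otherwise, by (6), its new value is at most $\zeta(x)+N(\zeta(y)-\zeta(x))\le N\zeta(y)$. In both cases it stays trapped. If it blocks, then
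$$0<|v_i|\le\zeta(x)=\alpha|d_i|\le\alpha N|v_i| ,$$
so $\alpha\ge1/N$. Hence each iteration of type 1 either ends the phase or multiplies $|x_j-y_j|$ by at most $1-1/N$.

*Type 2* is used if the phase survives $T$ such iterations. At that point $|x_j-y_j|\le|\bar x_j-y_j|/(9N^3)$, and so $|x_j-\bar x_j|\ge8N^3|x_j-y_j|$. Set
$$v=\frac{x-\bar x}{8N^3}+\frac{y-x}{4N^2}.$$
If $i\notin B$ and $x_i=y_i$, then also $\bar x_i=y_i$, because no slack has been newly trapped. Together with the monotonicity outside $B$, this shows that $v$ is admissible.

Let $\zeta$ again be a trapped slack of a coordinate $i\in B$, and put $\eta=\zeta(y)>0$. Both $\zeta(x)$ and $\zeta(\bar x)$ lie in $[0,N\eta]$. The first summand of $v$ changes $\zeta$ by at most $\eta/(8N^2)$ in absolute value, and the second changes it by $(\eta-\zeta(x))/(4N^2)$. This has two consequences:

- $\zeta$ can decrease along $d$ only if $\zeta(x)>\eta/2$, and it can increase only if $\zeta(x)<3\eta/2$.
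- $|v_i|\le\eta/(4N)$, so by (6) the step changes $\zeta$ by at most $\eta/4$.

Thus $\zeta$ stays trapped and does not block. The blocking slack was therefore not trapped before the step, and the phase ends.

**Counting.** Trapped slacks stay trapped in both types of iteration. So at most $m$ phases end with a newly trapped slack, and at most $m$ end with the loss of a heavy index. Each phase has at most $T+1\le8N\ln N$ iterations. This proves the second statement.

### 3.4 Proof of the 4th Statement in Theorem 4

Put $M=m-k$, $h=q-k$ and $\tau=\tau_{2h-1}$. We build a Hessian that vanishes on the all-ones vector $\mathbf 1$ but charges every sparse step that makes progress in this direction.

**The matrix.** Define partitions $\Pi_1,\dots,\Pi_M$ of $\{1,\dots,M\}$ as follows. $\Pi_1$ has one part, and $\Pi_{n+1}$ arises from $\Pi_n$ by splitting a largest part as evenly as possible.

We claim that the largest size $a$ of a part of $\Pi_n$ is at most $2M/n$. This is clear for $n=1$. For $n\ge2$, every part came from splitting a set of size at least $a$. A part smaller than $a/2$ therefore has size $(a-1)/2$, and its sibling has size $(a+1)/2<a$ and is still unsplit. So the average size is at least $a/2$, which proves the claim.

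Let $P_n$ be the orthogonal projection of $\mathbb R^M$ onto the vectors that are constant on each part of $\Pi_n$. Since $\lambda_M=0$, we may define
$$Q'=\sum_{j=1}^{M-1}\lambda_j(P_{j+1}-P_j)=\sum_{j=1}^{M-1}(\lambda_j-\lambda_{j+1})(P_{j+1}-P_1).$$
This matrix has eigenvalues $\lambda_1,\dots,\lambda_M$, and $Q'\mathbf 1=0$.

Write $\mu(d)=\frac1M\sum_{i\le M}d_i$. If $d\in\mathbb R^M$ has at most $h$ non-zero components, its support meets at most $h$ parts of $\Pi_n$. By Cauchy–Schwarz,
$$d^\top P_nd=\sum_{X\in\Pi_n}\frac{1}{|X|}\Big(\sum_{i\in X}d_i\Big)^2\ge\frac{nM}{2h}\,\mu(d)^2 .$$
Also $d^\top P_1d=M\mu(d)^2$, and $P_n-P_1$ is positive semi-definite. Summation by parts now gives
$$d^\top Q'd\ge\frac{M\mu(d)^2}{2h}\sum_{j=1}^{M-1}(\lambda_j-\lambda_{j+1})(j+1-2h)^+=\frac{M\tau}{2h}\,\mu(d)^2 .\tag{7}$$

**The instance.** Pad $Q'$ with $k$ zero rows and columns to obtain $Q$. On $[0,1]^m$, consider
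$$f(x)=\tfrac12x^\top Qx-2\varepsilon\,\mu(x)\qquad\text{subject to}\qquad x_{M+i}=\mu(x)\quad(i=1,\dots,k).$$
The optimal value $-2\varepsilon$ is attained at $\mathbf 1$. We start at $x^0=0$.

Let $d^j=x^{j+1}-x^j$ be a step of any decomposition algorithm. If $\mu(d^j)\ne0$, the step changes all of the last $k$ variables, and hence at most $h$ of the first $M$. So $\mu(d^j)\le h/M$, and (7) applies. Exact minimization implies $\nabla f(x^{j+1})^\top d^j\le0$. Therefore every step satisfies
$$f(x^j)-f(x^{j+1})\ge\tfrac12(d^j)^\top Qd^j\ge\frac{M\tau}{4h}\,\mu(d^j)^2 .$$

Suppose that $\Delta_n\le\varepsilon$. Then $\mu(x^n)\ge1/2$, which already forces $n\ge M/(2h)$. Summing over the steps and using Cauchy–Schwarz gives
$$2\varepsilon\,\mu(x^n)\ge f(x^0)-f(x^n)\ge\frac{M\tau}{4h}\cdot\frac{\mu(x^n)^2}{n}.$$
Hence $n\ge M\tau/(16h\varepsilon)$, and the proof of Theorem 4 is complete.

The lower bound also applies to SVMs. Take the instance with $k=0$ and $m$ even, and add a homogeneous equation with equally many coefficients $+1$ and $-1$. The points $0$ and $\mathbf 1$ remain feasible, and the argument goes through with $M=m$ and $h=q$.

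### 3.5 Relation between Iterations and Matrix Accesses

An iteration normally reads $q$ columns of $Q$ to update the gradient. The rule of Section 3.2 may read $t(K+2)$ further columns, which could cancel the benefit of having fewer iterations. We avoid this by sampling one column per probe. Sampling in proportion to the entries of a displacement is a known device; see Carmon et al. (2019).

**Theorem 8** *In the setting of the first statement of Theorem 4, there is a randomized rule with the same bound on the selection time that reads at most $2qm+q^4$ entries of $Q$ per iteration, including the gradient update. It achieves $\mathbb E\Delta_n\le\varepsilon$ within bound (2), with $4\Lambda$ in place of $\Lambda$.*

**Proof** For $s\le7$, the deterministic rule reads no further columns. So let $s\ge8$, and let $t$ be as before. Fix the current sub-optimal point $x$ and put $\Delta=\Delta(x)$. Write
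$$|v|_H^2=v^\top Hv,\qquad\chi(D)=\nabla f(x)^\top D+\tfrac12|G^\top D|_2^2 ,$$
so that $f(x+D)-f(x)=\chi(D)+\frac12|D|_H^2$.

*The rule.* Start with $D^0=u^0=0$. For $j<t$, compute a minimizer $d^j$ of
$$\tilde\psi_j(d)=\chi(D^j+d)-\chi(D^j)+2(u^j)^\top Hd+4\|d\|^2$$
over $\mathcal F_{x+D^j}$ with at most $K+2$ non-zero components. This is done exactly as for a probe. Draw an index $i$ with probability $\rho_i|d_i^j|/\|d^j\|$, and put
$$\hat d^j=\operatorname{sign}(d_i^j)\,\|d^j\|\,e_i/\rho_i ,$$
or $\hat d^j=0$ if $\|d^j\|=0$. Set $D^{j+1}=D^j+d^j$ and $u^{j+1}=u^j+\hat d^j$. Finally, apply Lemma 7 to $x+D^t$ and select the support of $x'-x$.

Each round reads at most one column, and the thinning reads at most $q^4$ entries. This gives the claimed count.

*The gain.* Since $\rho_i=0$ implies $He_i=0$, the conditional expectation of $H\hat d^j$ is $Hd^j$. Moreover, $|\hat d^j|_H=\|d^j\|$. With $\xi^j=u^j-D^j$ and $V_j=\sum_{i<j}\mathbb E\|d^i\|^2$, we therefore have
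$$\mathbb E\,H\xi^j=0,\qquad\mathbb E|\xi^j|_H^2\le V_j .$$
The quantity $Z_j=\mathbb E[\chi(D^j)+|u^j|_H^2]+3V_j$ satisfies $Z_0=0$ and $Z_{j+1}-Z_j=\mathbb E\,\tilde\psi_j(d^j)$.

Let $v=(x^*-x)/2$, so that $\chi(v)+|v|_H^2\le-\Delta/2$. For $0\le\theta\le1/m$, compare $d^j$ with $\theta(v-D^j)\in\mathcal F_{x+D^j}$. Use the convexity of $\chi$ and the inequality
$$2(u^j)^\top H(v-D^j)\le|v+\xi^j|_H^2-|u^j|_H^2 .$$
Taking expectations and using $V_j\le V_t$, we obtain
$$Z_{j+1}-Z_j\le\theta\left(4V_t-\Delta/2+4\theta\Lambda^2-Z_j\right).$$
Hence $Z_t\le\omega\,(4V_t-\Delta/2+4\theta\Lambda^2)$ with $\omega=1-(1-\theta)^t$. Since $t\theta\le1/3$, we have $\frac34t\theta\le\omega\le\frac13$.

Next, $\frac12|D^t|_H^2\le|u^t|_H^2+|\xi^t|_H^2$, and the expected cost of thinning is at most $\mathbb E\|D^t\|^2/(4t)\le V_t/4$. Thus
$$\mathbb Ef(x')-f(x)\le Z_t-\tfrac74V_t\le-\omega\,(\Delta/2-4\theta\Lambda^2).$$
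Choose $\theta$ as in (5) with $\delta=4\Lambda$. The expected gain is then at least
$$\frac{3t}{8}\cdot\frac{\Delta^2}{m\Delta+32\Lambda^2}.$$
This is a convex function of $\Delta$. By Jensen's inequality, the sequence $\mathbb E\Delta_n$ satisfies (3) with $4\Lambda$ in place of $\Lambda$, and the bound follows as in Section 3.2. ■

For example, take the trivial splitting and $q=2k+1\le m^{1/3}$. The whole run then reads
$$O\left(m\Lambda_Q^2/\varepsilon+m^2\big(1+\ln^+(\Delta_0/\varepsilon)\big)\right)$$
entries of $Q$, with no dependence on $k$. The corresponding leading term from Theorem 2 has order $k^2m^3L_{max}S_{max}^2/\varepsilon$.

## 4. Conclusions and Open Problems

For $q-k\le(m-k)/4$ and small $\varepsilon$, the optimal worst-case number of iterations of the decomposition method is $\Theta(\Lambda_Q^2/((q-k)\varepsilon))$. It is attained uniformly in the linear cost, the equations and the starting point. Spare places in the working set can also be used to remove the largest eigenvalues from the leading term. For SVMs with working sets of size two, the order $m^2/\varepsilon$ found by List and Simon cannot be improved by any selection rule.

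Two questions remain open.

- The additive terms are not known to be optimal. Our lower bound for them is $\Omega((m-k)/(q-k))$. The upper bounds carry either an extra logarithm or the term $mN\ln N$.
- Larger working sets save iterations and matrix accesses, but our rules solve $\Theta(s)$ auxiliary programs per iteration. We do not know whether a constant number of such programs can give the same guarantee.

## References

N. Bansal. On a generalization of iterated and randomized rounding. In *Proceedings of the 51st ACM Symposium on Theory of Computing*, 2019.

A. Beck, E. Pauwels, and S. Sabach. Primal and dual predicted decrease approximation methods. *Mathematical Programming*, 167:37–73, 2018.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. In *Advances in Neural Information Processing Systems 32*, 2019.

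O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM Journal on Optimization*, 25:1997–2023, 2015.

D. Hush and C. Scovel. Polynomial-time decomposition algorithms for support vector machines. *Machine Learning*, 51:51–71, 2003.

T. Joachims. Making large scale SVM learning practical. In *Advances in Kernel Methods*, pages 169–184. MIT Press, 1998.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 20:1108–1111, 1979.

N. List and H. U. Simon. General polynomial time decomposition algorithms. *Journal of Machine Learning Research*, 8:303–321, 2007.

N. Megiddo. Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31:114–127, 1984.

B. Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv preprint, 2026.

I. Necoara and A. Patrascu. A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. *Computational Optimization and Applications*, 57:307–337, 2014.

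E. Osuna, R. Freund, and F. Girosi. Training support vector machines: an application to face detection. In *Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition*, pages 130–136, 1997.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

J. C. Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods*, pages 185–208. MIT Press, 1998.

A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. *SIAM Journal on Optimization*, 30:1878–1904, 2020.

R. Sun and M. Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. In *Advances in Neural Information Processing Systems 28*, 2015.

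P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *Journal of Optimization Theory and Applications*, 140:513–535, 2009.

P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *Journal of Machine Learning Research*, 15:1523–1548, 2014.
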